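\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\peq}{p_{\mathrm{eq}}}
\newcommand{\weq}{w_{\mathrm{eq}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title{Non-degenerate cusped singularities admit at most three Hopf cycles
but arbitrarily many attracting tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the symmetric equilibrium of two identical, mutually inhibitory slow-fast cells
crosses a cusped singularity, a singular Hopf bifurcation occurs. We ask how much the
cusp determines about the oscillations that follow, assuming that it is non-degenerate
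and that the slow feedback is negative.
We first count Hopf cycles, meaning periodic orbits near the cusp whose period is at
most slightly above the Hopf period. For small time-scale ratio $\epsilon$ there are at
most three, and at most two are stable, whatever the higher-order terms of the model.
Both bounds are attained.
No such bound holds for attractors. For every $n$ we construct polynomial cells of
degree at most $8n$, with coefficients tuned to $\epsilon$, that have $n$ attracting
invariant tori within $\Oh(\sqrt\epsilon)$ of the cusp. As $\epsilon\to0$ all these
examples converge to one system with a non-degenerate cusp.
For cusps with positive cubic coefficient we also find the exact threshold, at
parameter distance of order $\epsilon$ from the Hopf point, below which orbits leaving
the saddle-focus are captured by a small cycle. This capture regime occurs in the Curtu
rate model for suitable inhibition strength.
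\end{abstract}

\section{Introduction}
In a mixed-mode oscillation (MMO), epochs of small-amplitude oscillations (SAOs) are
interrupted by large excursions \cite{desroches2012}. Kristiansen and Pedersen
\cite{kristiansen2023} traced the SAOs of two repulsively coupled FitzHugh--Nagumo units
to a cusped singularity, that is, a folded singularity lying at a cusp of the critical
manifold. Pedersen \cite{pedersen2026} found the same geometry in general pairs of
identical cells with mutual inhibition. He gave conditions (C1)--(C6), recalled below,
which tie the cusp to a nearby singular Hopf bifurcation, and he proposed a cusp close
to the equilibrium as a diagnostic for MMOs. Vo and Wang \cite{vo2026} have since
studied symmetry breaking at such singularities without assuming a nearby equilibrium.

The Hopf analysis in \cite{pedersen2026} is linear. Nonlinear information is available
for particular models, namely the first Lyapunov coefficient and an invariant cylinder
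for the FitzHugh--Nagumo pair \cite{kristiansen2023}, and the study of a rate model in
\cite{curtu2010}. At an ordinary fold with two slow variables, the periodic orbits, torus
bifurcations and onset of MMOs near a singular Hopf point have been mapped largely by
numerical methods \cite{guckenheimer2008,meerkamp2012}. At a non-degenerate fold in the
plane, a singular Hopf point can have any codimension and can create any number of small
cycles \cite{dumortier2009}. We know of no bound on the number of cycles or attractors
at a cusp.

We show that the cusp conditions give a sharp bound on the number of Hopf cycles and no
bound on the number of attractors. Under (C1)--(C4) and for small $\epsilon$, there are
at most three periodic orbits near the cusp with period at most slightly above the Hopf
period (Theorem~\ref{thm:upper}), and three can occur (Theorem~\ref{thm:three}). The
bound comes from a term of the van der Pol equation that the higher-order terms of the
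model are too weak to cancel. On the other hand, suitably tuned systems satisfying
(C1)--(C6) have any prescribed number of attracting tori that shrink to the cusp
(Theorem~\ref{thm:tori}). These come from a member of the class whose reduced flow
preserves a volume exactly. Both phenomena are located by one explicit number $\chi$.
When the cubic coefficient of the cusp is positive, $\chi$ also gives the threshold at
which orbits spiralling out of the saddle-focus cease to be captured by a small cycle
(Theorem~\ref{thm:threshold}).

Section~\ref{sec:framework} derives a normal form and proves the two general theorems.
Section~\ref{sec:curtu} evaluates $\chi$ for the Curtu model. Section~\ref{sec:model}
constructs the examples, and Section~\ref{sec:discussion} discusses what remains open.

\section{General framework for singular Hopf bifurcations at cusps}
\label{sec:framework}

We consider
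\begin{equation}
\dot x_i=f(x_i,x_j,y_i;\lambda),\qquad \dot y_i=\epsilon\, g(x_i,y_i;\lambda),
\qquad \{i,j\}=\{1,2\},
\label{eq:full}
\end{equation}
where $f$ and $g$ are $C^\infty$ and $\lambda$ is a finite-dimensional parameter. Let
$\mathcal T$ denote the exchange of the cells, and put
\[
v=\tfrac12(x_1+x_2),\quad u=\tfrac12(x_1-x_2),\quad
w=\tfrac12(y_1+y_2),\quad z=\tfrac12(y_1-y_2).
\]
Derivatives of $f(x_1,x_2,y)$ are written using $\partial_v=\partial_{x_1}+\partial_{x_2}$
and $\partial_u=\partial_{x_1}-\partial_{x_2}$.

\subsection{The cusp conditions and a normal form}

At a symmetric point $p^*=(x^*,x^*,y^*,y^*)$ where $f=f_u=0$ and $f_v\ne0$, the
coefficients of \cite[Lemma~1]{pedersen2026} are
\begin{equation}
\Omega=f_{uy}-\frac{f_{uv}f_y}{f_v},\quad
\Gamma=\frac{f_{uuu}}6-\frac{f_{uv}f_{uu}}{2f_v},\quad
\nu=g_y-\frac{g_xf_y}{f_v},\quad
\rho=\frac{g_{xx}}2-\frac{g_xf_{uu}}{2f_v}.
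\label{eq:coeffs}
\end{equation}
The last two are called $\nu_{\rm eff}$ and $\rho_{\rm eff}$ there. The point $p^*$ is a
\emph{non-degenerate cusped singularity} if $f_y\neq0$ and $\Omega\ne0$. The conditions
of \cite[Theorem~1]{pedersen2026}, all evaluated at $p^*$, read
\begin{center}
\begin{tabular}{lll}
(C1) $f_v<0$, & (C2) $g_y\le0$, & (C3) $f_yg_x<0$,\\[2pt]
(C4) $\Gamma\ne0$, & (C5) $g\ne0$, & (C6) $g\,\Omega>0$ and $\Gamma>0$.
\end{tabular}
\end{center}
Since $f_v=2\partial_{x_2}f$ at $p^*$, (C1) says that the coupling is inhibitory. At the
singular Hopf bifurcation the equilibrium is $\Oh(\epsilon)$-close to the cusp. We
therefore center the family at a parameter value where the two coincide:
\begin{itemize}
\item[(H)] For $\lambda=0$, the point $p^*$ is a non-degenerate cusped singularity that
satisfies (C1)--(C4), and $g(x^*,y^*;0)=0$.
\end{itemize}
Nothing is assumed about how $\lambda$ unfolds this situation. Conditions (C1)--(C3) give
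$\nu<0$. With all coefficients evaluated at $p^*$ and $\lambda=0$, define
\begin{equation}
\delta=\sqrt{\epsilon\,|f_yg_x|},\qquad k=\frac{|\nu|}{|f_yg_x|},\qquad
\sigma=\operatorname{sign}\Gamma,\qquad
\chi=\frac{2\,\Omega\,\rho}{3\,\Gamma\,\nu}.
\label{eq:chi}
\end{equation}
To leading order, $\delta$ is the Hopf frequency.

\begin{lemma}[Normal form]
\label{lem:nf}
Assume (H). For small $(\lambda,\epsilon)$, system \eqref{eq:full} has an attracting,
$\mathcal T$-symmetric, locally invariant three-dimensional manifold that contains every
backward orbit staying in a fixed neighborhood of $p^*$. In suitable coordinates on it,
again called $(u,w,z)$, the map $\mathcal T$ changes the sign of $(u,z)$ and
\begin{equation}
\begin{aligned}
\dot u&=-B(u,w,z)\,z+\bigl(w+A(u,w)\,u^2\bigr)u,\\
\dot z&=\delta^2u,\\
\dot w&=\delta^2\bigl(c_0-K(w)\,w-L(u,w)\,u^2+z\,M(u,w,z)\bigr).
\end{aligned}
\label{eq:nf}
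\end{equation}
All coefficients, including the constant $c_0$, also depend on $(\lambda,\epsilon)$ and are
of class $C^{10}$. The function $M$ is odd in $(u,z)$ and the others are even. For
$(\lambda,\epsilon)=0$ the origin corresponds to $p^*$, and there
\[
c_0=0,\qquad B=1,\qquad A=\sigma,\qquad K=k,\qquad L=\tfrac32\sigma k\chi .
\]
Near this point, $\frac12(x_1-x_2)=(|\Gamma|^{-1/2}+o(1))u+\Oh(z)$.
\end{lemma}

\begin{proof}
Move $p^*$ to the origin and append $\dot\lambda=0$, $\dot\epsilon=0$. The only nonzero
eigenvalue is $f_v<0$. The center manifold theorem \cite{carr1981}, applied with a
symmetric cutoff, gives the manifold as a graph over $(u,w,z)$, of any prescribed finite
smoothness. On it $\dot u=U$, $\dot w=\epsilon W$ and $\dot z=\epsilon Z$, with $U,Z$ odd and
$W$ even in $(u,z)$. For $(\lambda,\epsilon)=0$ and $z=0$ the graph is
$v=-(f_yw+\frac12f_{uu}u^2)/f_v+\Oh(w^2,wu^2,u^4)$. As in \cite[Lemma~1]{pedersen2026},
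substitution gives
\begin{align*}
U(u,w,0)&=u\bigl(\Omega w+\Gamma u^2+\Oh(w^2,wu^2,u^4)\bigr), & U_z(0)&=f_y,\\
W(u,w,0)&=\nu w+\rho u^2+\Oh(w^2,wu^2,u^4), & Z_u(0)&=g_x .
\end{align*}

Take $|\Gamma|^{1/2}Z/g_x$ as the new $u$ and $-f_y|\Gamma|^{1/2}z$ as the new $z$. Then
$\dot z=\delta^2u$ exactly. For $(\lambda,\epsilon)=0$ and $z=0$, this multiplies $u$ by
$|\Gamma|^{1/2}(1+\Oh(w,u^2))$. The expansions of $U$ and $W$ therefore remain valid with
$(f_y,\Gamma,\rho)$ replaced by $(-1,\sigma,\rho/|\Gamma|)$.

Next take $U_u(0,w,0;\lambda,\epsilon)$ as the new $w$, which is possible because
$\Omega\ne0$. The leading terms of $\dot w$ become
\[
\epsilon\bigl(\nu w+\Omega\rho\,u^2/|\Gamma|\bigr)=-\delta^2k\bigl(w+\tfrac32\sigma\chi u^2\bigr).
\]
Taylor's formula and the symmetry give \eqref{eq:nf}.
\end{proof}

\subsection{The number of Hopf cycles}

\begin{definition}[Hopf cycle]
Given a neighborhood $\mathcal N$ of $p^*$ and $\eta>0$, a \emph{Hopf cycle} is a
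nonconstant periodic orbit of \eqref{eq:full} that lies in $\mathcal N$ and has minimal
period at most $(2\pi+\eta)/\delta$.
\end{definition}

The neighborhood does not shrink with $\epsilon$, and no scaling of the amplitude is
assumed.

\begin{theorem}[At most three Hopf cycles]
\label{thm:upper}
Assume (H). There are $\mathcal N$ and $\eta>0$ such that, for $|\lambda|<\eta$ and
$0<\epsilon<\eta$:
\begin{itemize}
\item[(i)] system \eqref{eq:full} has at most three Hopf cycles, and at most two of them
are stable;
\item[(ii)] if $\chi\ne1$, it has at most one Hopf cycle.
\end{itemize}
\end{theorem}

\begin{proof}
If the theorem were false, there would be a sequence of counterexamples along which
$\mathcal N$ shrinks to $p^*$ and $\eta,\lambda,\epsilon\to0$. We show that (i) and (ii) hold
far enough along any such sequence. The cycles are orbits of \eqref{eq:nf}.

\smallskip
\textbf{Step 1: Size of a Hopf cycle.}
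We claim that along any sequence of Hopf cycles, with periods $T$,
\begin{equation}
u=o(\delta^{1/2}),\quad w=o(\delta),\quad z=o(\delta^{3/2}),\quad c_0=o(\delta),\quad
\delta T\to2\pi .
\label{eq:apriori}
\end{equation}
Let $a=\max|u|$ on the cycle. Then $a>0$, since $u\equiv0$ forces $z\equiv0$ and leaves a
scalar equation for $w$. As $z$ is periodic, $u$ has mean zero. Write $\osc$ for maximum
minus minimum. From $T=\Oh(1/\delta)$ we get $\osc z=\Oh(\delta a)$. Since $\dot w$ vanishes
somewhere, $\osc w\le C\delta(a+\osc w+\osc z)$, and so $\osc w=\Oh(\delta a)$.

Let $(w_0,z_0)$ be the value of $(w,z)$ at one point of the cycle, and let $U$ be the
right-hand side of the $u$-equation. Then $\dot u=U(u,w_0,z_0)+\Oh(\delta a)$. Each value $s$
in the range of $u$ is attained both with $\dot u\ge0$ and with $\dot u\le0$. Hence
\[
U(s,w_0,z_0)=\Oh(\delta a)\quad\text{for all $s$ in the range of $u$.}
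\]
Taking $s=0$ gives $z_0=\Oh(\delta a)$. Taking $|s|=a$ and $|s|=a/2$ then gives
$w_0+A(s,w_0)s^2=\Oh(\delta)$ for both values. Since $A\to\sigma\neq0$, it follows that
$a^2=\Oh(\delta)$ and $w_0=\Oh(\delta)$.

Put $\tau=\delta t$, $\xi=u/a$ and $\zeta=z/(\delta a)$. Along a subsequence,
$w_0/\delta\to\omega$, $\sigma a^2/\delta\to\beta$ and $\delta T\to T_*\le2\pi$, while
$(\xi,\zeta)$ converges in $C^1_{\rm loc}$ to a solution of
\[
\xi'=-\zeta+\omega\xi+\beta\xi^3,\qquad \zeta'=\xi .
\]
We have $T_*>0$, because $|\xi|$ passes from $0$ to $1$ with bounded speed. The limit $\xi$
is $T_*$-periodic, with mean zero and $\max|\xi|=1$. Multiplying
$\xi''+\xi=(\omega+3\beta\xi^2)\xi'$ by $\xi$ and integrating gives $\int\xi'^2=\int\xi^2$.
Wirtinger's inequality $\int\xi'^2\ge(2\pi/T_*)^2\int\xi^2$ and its equality case force
$T_*=2\pi$ and $\xi=\cos\tau$, up to a time shift. Therefore $\omega=\beta=0$.

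This proves \eqref{eq:apriori} for $u,w,z$ and $T$. The estimate for $c_0$ follows at a
zero of $\dot w$. We also see that the cycle crosses $\{z=0,\ u>0\}$ exactly once per
period.

\smallskip
\textbf{Step 2: Reduction to one equation.}
We use the scaling of \cite{kristiansen2023},
\[
u=\delta^{1/2}u_2,\qquad w=\delta w_2,\qquad z=\delta^{3/2}z_2,\qquad c_0=\delta c_2,
\qquad\tau=\delta t,
\]
which gives
\begin{equation}
\begin{gathered}
u_2'=-Bz_2+(w_2+Au_2^2)u_2,\qquad z_2'=u_2,\qquad w_2'=\delta G,\\
G=c_2-Kw_2-Lu_2^2+\delta^{1/2}z_2M .
\end{gathered}
\label{eq:scaled}
\end{equation}
Regard $\mu=(\delta^{1/2},\lambda,c_2)$ as a vector of independent parameters. By Step~1,
$\mu\to0$ along our sequence.

Consider the solution with $(u_2,w_2,z_2)(0)=(s,\omega,0)$, and write
$(u_2,z_2)=s(\xi,\zeta)$. The equations for $(\xi,\zeta,w_2)$ are regular at $s=0$ and even
in $s$. For $(s,\omega,\mu)=0$ their solution is $(\cos\tau,\sin\tau,0)$. Thus there is a
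return time $\tau_1(s,\omega,\mu)\approx2\pi$ to $\zeta=0$, and the return map is
\[
\Pi(s,\omega)=\bigl(s(1+F),\ \omega+\delta\tau_1\av G\bigr),\qquad F=\xi(\tau_1)-1 .
\]
Here $\av\cdot$ denotes the average over $[0,\tau_1]$. At $(s,\omega,\mu)=0$ we have $F=0$ and
$F_\omega=\pi$. So $F=0$ has a locally unique solution $\omega=\omega(s,\mu)$. Define
\[
D(s,\mu)=\av G\big|_{\omega=\omega(s,\mu)} .
\]
This function is $C^{10}$ and even in $s$. By Step~1, far enough along the sequence,
distinct Hopf cycles give distinct positive zeros of $D(\cdot,\mu)$, and these zeros tend
to $0$.

\smallskip
\textbf{Step 3: The function $D(s,0)$.}
For $\mu=0$ the variable $w_2=\omega$ is constant, and $u_2$ is a periodic solution of the
van der Pol equation $u_2''+u_2=(\omega u_2+\sigma u_2^3)'$. Moreover
\[
D(s,0)=-k\bigl(\omega+\tfrac32\chi\sigma\av{u_2^2}\bigr).
\]
We compute the average by the classical Lindstedt expansion, which converges because the
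problem is now analytic in $s^2$. Let $a_1=s(1+\Oh(s^2))$ be the amplitude of the first
harmonic of $u_2$, let $\varpi$ be the frequency, and put $\beta=\sigma a_1^2$. With
$\theta=\varpi\tau+\text{const}$, write $u_2=a_1q(\theta)$, where
\[
q=\cos\theta+\beta q_1+\beta^2q_2+\Oh(\beta^3),\qquad
\varpi^2q''+q=\varpi(\omega q+\beta q^3)',
\]
and $q_1,q_2$ have no first harmonic. The terms of order $\beta$ give
\[
\omega=-\tfrac34\beta+\Oh(\beta^2),\qquad\varpi=1+\Oh(\beta^2),\qquad
q_1=\tfrac3{32}\sin3\theta .
\]
At order $\beta^2$, the third harmonic of $q_2''+q_2$ equals that of
$\bigl((3\cos^2\theta-\frac34)q_1\bigr)'$, which is $\frac{27}{128}\cos3\theta$. The third
harmonic of $q_2$ is therefore $-\frac{27}{1024}\cos3\theta$. Up to $\Oh(\beta^3)$,
\[
\av{q^2}=\tfrac12\bigl(1+\tfrac9{1024}\beta^2\bigr),\qquad
\av{q^4}=\tfrac38+\beta^2\bigl(4\av{q_2\cos^3\theta}+6\av{q_1^2\cos^2\theta}\bigr)=\tfrac38,
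\]
since the two terms in the last bracket are $-\frac{27}{2048}$ and $\frac{27}{2048}$.

Averaging $(u_2^2+z_2^2)'$ over a period gives $\omega\av{q^2}+\beta\av{q^4}=0$. Hence
\[
\tfrac32\sigma\av{u_2^2}=-\tfrac32\,\omega\,\frac{\av{q^2}^2}{\av{q^4}}
=-\omega-\frac{\omega^3}{32}+\Oh(\omega^4),
\]
and we obtain
\begin{equation}
D(s,0)=k\Bigl((\chi-1)\,\omega+\frac{\chi}{32}\,\omega^3+\Oh(\omega^4)\Bigr),\qquad
\omega=-\tfrac34\sigma s^2+\Oh(s^4).
\label{eq:D0}
\end{equation}

\smallskip
\textbf{Step 4: Counting and stability.}
By \eqref{eq:D0}, $D(\cdot,0)$ vanishes at $s=0$ to order exactly two if $\chi\ne1$, and to
order exactly six if $\chi=1$. By Rolle's theorem, for small $\mu$ the function
$D(\cdot,\mu)$ has at most two, respectively six, zeros near $0$, counted with multiplicity.
As $D$ is even, at most one, respectively three, are positive.

At the corresponding fixed points of $\Pi$,
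\begin{equation}
\det(\Pi'-\mathrm{Id})=s\,\delta\tau_1\bigl(F_s\av G_\omega-F_\omega\av G_s\bigr)
=-s\,\delta\tau_1F_\omega D_s .
\label{eq:det}
\end{equation}
If there are three positive zeros, they are simple and the signs of $D_s$ alternate. So
$D_s>0$ at one of them. There the determinant is negative, $\Pi'$ has a real eigenvalue
larger than $1$, and the cycle is unstable.
\end{proof}

\subsection{The threshold for capture by a small cycle}

Since $K\ne0$, system \eqref{eq:nf} has a unique symmetric equilibrium $\peq=(0,\weq,0)$
near the origin. Its linearization has an antisymmetric block $J_a$, with
\[
\tr J_a=\weq=(f_u+\epsilon g_y)\big|_{\peq}.
\]
The Hopf bifurcation takes place at $\tr J_a=0$. In the two models of
\cite{pedersen2026}, large oscillations begin when the orbit spirals away from $\peq$. The
next theorem shows that, for $\tr J_a$ of order $\epsilon$, the outcome of this spiral
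depends on $\chi$.

\begin{theorem}[Capture threshold]
\label{thm:threshold}
Assume (H) and $\Gamma>0$. Let $\lambda=\lambda(\epsilon)\to0$ be such that
\[
\frac{\tr J_a}{\epsilon|\nu|}\to\alpha\in(0,\infty)\qquad\text{as }\epsilon\to0 .
\]
For small $\epsilon$, the point $\peq$ is a saddle-focus with a two-dimensional unstable
manifold $W^u$, and the following hold.
\begin{itemize}
\item[(i)] If $\alpha<\chi-1$, every orbit in $W^u\setminus\{\peq\}$ stays within
$\Oh(\sqrt\epsilon)$ of $\peq$ and converges to an attracting Hopf cycle.
\item[(ii)] If $\alpha>\chi-1$, then for each $C$ and all sufficiently small $\epsilon$,
every orbit in $W^u\setminus\{\peq\}$ reaches the region $|x_1-x_2|>C\sqrt\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: Averaging.}
The block $J_a$ has positive trace of order $\delta^2$ and determinant $\delta^2(1+o(1))$.
The two other eigenvalues are negative. This proves the first assertion.

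In \eqref{eq:nf}, replace $(u,w,z,t)$ by
$(\sqrt k\,\delta u,\ k\delta^2w,\ \sqrt k\,\delta^2z,\ \tau/\delta)$. Then $\weq\to\alpha$ in
the new units. On bounded sets $B=B_0+\Oh(\delta^2)$, where $B_0\to1$ is a constant that we
absorb into $z$ and $\tau$. The result is
\begin{equation}
u'=-z+k\delta\bigl[(w+u^2)u+o(1)\bigr],\quad z'=u,\quad
w'=k\delta\bigl[\alpha-w-\tfrac32\chi u^2+o(1)\bigr].
\label{eq:small}
\end{equation}
The error terms respect the symmetry and tend to zero in $C^3$ on bounded sets.

Put $u=r\cos\theta$, $z=r\sin\theta$ and $R=\frac34r^2$. The return map to $\theta=0$, in
the variables $(r,w)$, is $\mathrm{Id}+2\pi k\delta(X+o(1))$ in $C^2$ on bounded sets. Here
$X$ is the averaged vector field, which in terms of $R$ reads
\begin{equation}
\dot R=R(w+R),\qquad\dot w=\alpha-w-\chi R .
\label{eq:avg}
\end{equation}

Fix a small $r_0>0$. On the set $\{|w-\weq|\le r\le r_0\}$, the return map multiplies $r$ by
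at least $1+k\delta\alpha$. It sends $|w-\weq|$ to at most
$(1-\pi k\delta)r+\Oh(\delta r^2)\le r$. The manifold $W^u$ is tangent to $\{w=\weq\}$.
So every orbit in $W^u\setminus\{\peq\}$ starts in this cone and stays there until it reaches
the compact set
\[
\Sigma=\{r_0\le r\le2r_0,\ |w-\alpha|\le3r_0\}.
\]
From then on it follows a solution of \eqref{eq:avg}, with error $o(1)$, on any compact
interval of existence of that solution.

\smallskip
\textbf{Step 2: Part (i).}
Put $\alpha_*=\chi-1$ and $Q=\alpha_*-w-R$. Then \eqref{eq:avg} becomes
\begin{equation}
\dot R=R(\alpha_*-Q),\qquad\dot Q=Q(R-1)+\alpha_*-\alpha .
\label{eq:LV}
\end{equation}
Let $0<\alpha<\alpha_*$. The quadrant $R,Q>0$ is forward invariant, and it contains $\Sigma$
if $r_0$ is small. It also contains the hyperbolic sink $(R_*,\alpha_*)$, where
$R_*=\alpha/\alpha_*<1$. The function $V=R-R_*\ln R+Q-\alpha_*\ln Q$ is proper on the
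quadrant and satisfies
\[
\dot V=-\frac{(\alpha_*-\alpha)(Q-\alpha_*)^2}{\alpha_*Q}\le0 .
\]
By LaSalle's principle the sink attracts the whole quadrant, uniformly on $\Sigma$. In an
adapted norm, the return map is a contraction of a fixed small ball around the sink into
itself. Its fixed point is an attracting Hopf cycle, and all orbits from $\Sigma$ enter the
ball.

\smallskip
\textbf{Step 3: Part (ii).}
Choose $b$ with $\max(0,\alpha_*)<b<\alpha$. On the line $w+R=b$ we have
\[
\dot w+\dot R=R(b-\alpha_*)+\alpha-b>0 .
\]
So the region $w+R>b$ is forward invariant, and it contains $\Sigma$ if $r_0$ is small. There
$\dot R\ge bR$, and $w$ is bounded as long as $R$ is. Hence $R$ reaches any given value in
bounded time. By the last assertion of Lemma~\ref{lem:nf}, this proves (ii).
\end{proof}

\begin{remark}
At the threshold $\alpha=\alpha_*>0$, system \eqref{eq:LV} is the classical
Lotka--Volterra system, and the quadrant is filled with closed orbits. Integrable amplitude
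equations at a torus bifurcation are familiar from the fold-Hopf singularity
\cite[Section~7.4]{gh1983}. The tori of Theorem~\ref{thm:tori} will be selected from these
closed orbits.
\end{remark}

\section{The threshold in the Curtu model}
\label{sec:curtu}

In the form used in \cite{pedersen2026}, and with its parameter names, the Curtu model has
\[
f=-x_1+S(I-bx_2-y+x_1),\qquad g=cx-y,\qquad S(x)=\bigl(1+e^{-r(x-\theta)}\bigr)^{-1},
\]
with $b,c,r>0$. Put $q=1/(r(1+b))$ and suppose $q<1/4$. At a cusp,
\[
S'=\frac1{1+b},\qquad S''^2=r^2S'^2(1-4q),\qquad S'''=r^2S'(1-6q),
\]
and the input $I$ can be chosen so that the cusp is an equilibrium. From
\eqref{eq:coeffs},
\begin{gather*}
\Omega=-\frac{(1+b)^2S''}{2b},\qquad\nu=-\frac{2b+c}{2b},\qquad
\rho=\frac{c(1+b)^3S''}{4b},\\
\Gamma=\frac{r^2(1+b)^2(3-b-12q)}{12b},\qquad
\chi=\frac{2c(1+b)(1-4q)}{(2b+c)(3-b-12q)} .
\end{gather*}

The values $b=0.6055$, $c=0.63$, $r=10$ of \cite{pedersen2026} give $\chi\approx0.50$. Only
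case (ii) of Theorem~\ref{thm:threshold} then occurs, which is consistent with the MMOs
seen there. Raising the inhibition to $b=2$ keeps $\Gamma>0$ but gives $\chi\approx1.18$.
The Hopf point is then followed by an interval of inputs, of length proportional to
$\epsilon$, on which every orbit leaving the saddle-focus ends on a small cycle. For both
parameter sets, Theorem~\ref{thm:upper} allows at most one Hopf cycle.

\section{Cycles and tori in a polynomial model}
\label{sec:model}

\subsection{Two cells with an explicit invariant manifold}

Let $\varphi(u)=\varphi_0+\varphi_1u^2+\varphi_2u^4+\cdots$ be an even polynomial and let
$\kappa\in\mathbb R$. Write $\hat w=\varphi(u)-v$, which is a function of $(x_1,x_2)$, and
define
\begin{equation}
f(x_1,x_2,y)=\bigl(1+\varphi'(u)\bigr)\bigl(\hat w-y+\hat wu+u^3\bigr)-\kappa v,\qquad
g(x,y)=x .
\label{eq:model}
\end{equation}
The parameters of this family are $\kappa$ and the coefficients of $\varphi$.

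\begin{lemma}[Exact reduction]
\label{lem:model}
System \eqref{eq:full} with \eqref{eq:model} has the following properties.
\begin{itemize}
\item[(a)] For $\varphi_0=\kappa=0$ the origin satisfies (H), with $\Omega=\Gamma=k=1$,
$\delta=\sqrt\epsilon$ and $\chi=-\frac23\varphi_1$.
\item[(b)] If $\varphi_0>0$ and $\kappa$ are small and the other coefficients are bounded,
there is a non-degenerate cusped singularity at distance $\Oh(\varphi_0)$ from the origin
that satisfies (C1)--(C6).
\item[(c)] For $\kappa=\epsilon$ the hypersurface $v=\varphi(u)-w$ is invariant, and it
attracts exponentially where $|\varphi'(u)|\le\frac12$. The flow on it is
\begin{equation}
\dot u=-z+(w+u^2)u,\qquad\dot z=\epsilon u,\qquad\dot w=\epsilon\bigl(\varphi(u)-w\bigr).
\label{eq:exact}
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
For $\varphi_0=\kappa=0$ we have, up to terms of degree four,
\[
f=-v-y+\varphi_1u^2-(1+2\varphi_1)uv-2\varphi_1uy-2\varphi_1u^2v+(1+\varphi_1+2\varphi_1^2)u^3 .
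\]
Then \eqref{eq:coeffs} gives $\Omega=\Gamma=1$, $\nu=-1$ and $\rho=\varphi_1$, which proves
(a).

On $u=0$, the equations $f=f_u=0$ give $v=\varphi_0/(1-2\kappa\varphi_1)$ and
$y=\varphi_0-(1+\kappa)v$. Thus $g=v>0$ at the cusp. Condition (C2) holds because $g_y=0$,
and the remaining conditions in (b) hold by continuity.

For (c), put $d=\hat w-w$, $\psi=\varphi'(u)$ and $U=-z+\hat wu+u^3$. Then
\[
\dot x_1=(1+\psi)(d+U)-\epsilon v,\qquad\dot x_2=(1-\psi)(d-U)-\epsilon v .
\]
Hence $\dot u=U+\psi d$ and $\dot v=d+\psi U-\epsilon v$, while $\dot w=\epsilon v$ and
$\dot z=\epsilon u$. It follows that
\[
\dot d=\psi\dot u-\dot v-\dot w=-(1-\psi^2)d .
\]
Setting $d=0$ gives \eqref{eq:exact}.
\end{proof}

The coupling in \eqref{eq:model} is inhibitory on a fixed neighborhood of the origin, which
will contain all orbits considered below. By (c), a compact set in this neighborhood that is
asymptotically stable for \eqref{eq:exact} is also asymptotically stable for the two cells.

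\subsection{Three Hopf cycles}

\begin{theorem}[Sharpness of Theorem~\ref{thm:upper}]
\label{thm:three}
There are even polynomials $\varphi^\epsilon$ of degree at most four, converging as
$\epsilon\to0$ to a polynomial with $\varphi_0=0$ and $\varphi_1=-\frac32$, with the following
property. For any given $\mathcal N$ and $\eta$ and all small $\epsilon>0$, the cells
\eqref{eq:model} with $\varphi=\varphi^\epsilon$ and $\kappa=\epsilon$ satisfy (C1)--(C6) and
have three hyperbolic Hopf cycles, two of which are attracting.
\end{theorem}

\begin{proof}
Take $\varphi=\delta c_2-\frac32\chi u^2+(b_2/\delta)u^4$. Then \eqref{eq:exact} takes the
form \eqref{eq:scaled} with $A=B=1$ and
\[
G=c_2-w_2-\tfrac32\chi u_2^2+b_2u_2^4 .
\]
The construction in Step~2 of Theorem~\ref{thm:upper} gives a function $D=\sum_jD_js^{2j}$
that is analytic in $s$ and in $(\delta,c_2,\chi,b_2)$ near $(0,0,1,0)$. For $\delta=0$,
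\[
D=c_2-\omega-\tfrac32\chi\av{u_2^2}+b_2\av{u_2^4},
\]
where $\omega$ and the averages depend only on $s$. At $(0,0,1,0)$, formula \eqref{eq:D0}
gives $D_0=D_1=D_2=0$ and $D_3=-\frac{27}{2048}$. There the Jacobian of $(D_0,D_1,D_2)$ with
respect to $(c_2,\chi,b_2)$ is triangular, with diagonal $1,-\frac34,\frac38$.

By the implicit function theorem, $D_0=D_1=D_2=0$ along an analytic curve
$(c_2,\chi,b_2)=(0,1,0)+\Oh(\delta)$. In particular $b_2/\delta$ has a limit, so the
corresponding polynomials converge. If $c_2=0$, then $s=\omega=0$ solves $F=\av G=0$, so
$D_0=0$. Since $\partial D_0/\partial c_2>0$, the numbers $D_0$ and $c_2$ have the same sign.

Now fix a small $\delta$, and let $D_3^*<0$ be the value of $D_3$ on the curve. For small
$t>0$, move the parameters so that $(D_0,D_1,D_2)=D_3^*\,(-6t^3,\,11t^2,\,-6t)$. In the
variable $\ell=s^2/t$,
\[
t^{-3}D\longrightarrow D_3^*(\ell-1)(\ell-2)(\ell-3)\quad\text{in $C^1_{\rm loc}$ as }t\to0 .
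\]
This gives three simple positive zeros, at which $D_s$ has the signs $-,+,-$.

As $t\to0$ the three cycles shrink to the equilibrium, where the multipliers of $\Pi$ are
$1$ and $e^{-2\pi\delta}$. So each cycle has one multiplier in $(0,1)$ and a second real
multiplier near $1$. By \eqref{eq:det}, the second is smaller than $1$ for the inner and
outer cycles and larger than $1$ for the middle one.

Choose $t=t(\delta)$ so small that these conclusions hold and the coefficients of $\varphi$
change by $o(1)$. The periods are $(2\pi+o(1))/\delta$. Finally $D_0>0$ gives $\varphi_0>0$,
and Lemma~\ref{lem:model} completes the proof.
\end{proof}

\begin{remark}
Condition (C4) cannot be dropped from Theorem~\ref{thm:upper}. The proof of
Lemma~\ref{lem:model}(c) is unchanged if $u^3$ is replaced by any odd polynomial. For
constant $\varphi$, the plane $w=\varphi_0$ then carries a classical Li\'enard equation. With
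a suitable polynomial whose coefficients are arbitrarily small, this equation has any
prescribed number of small, nearly harmonic cycles \cite{lins1977}. The limiting system has
$\Gamma=0$.
\end{remark}

\subsection{Arbitrarily many attracting tori}

For $\varphi=\epsilon-3u^2$, the divergence of \eqref{eq:exact} is
$w+3u^2-\epsilon=-\dot w/\epsilon$. The flow therefore preserves the volume
\begin{equation}
e^{w/\epsilon}\,du\,dw\,dz\qquad\text{for every }\epsilon>0 .
\label{eq:volume}
\end{equation}
The mean recovery variable $w$ plays the role of the thermostat in the Nos\'e--Hoover
oscillator \cite{hoover1985}. This system has $\chi=2$ and $\alpha=1$, so it lies on the
threshold of Theorem~\ref{thm:threshold}.

Its averaged field \eqref{eq:avg} is
\begin{equation}
\dot R=R(w+R)=RQ\,H_w,\qquad\dot w=1-w-2R=-RQ\,H_R,
\label{eq:center}
\end{equation}
where
\[
Q=1-w-R,\qquad H(R,w)=R-\ln R+Q-\ln Q .
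\]
In the quadrant $R,Q>0$, the levels $H=h$ with $h>2$ are closed orbits. For a polynomial
$p$ define
\[
I_p(h)=\iint_{H<h}e^w\,p(R)\,dR\,dw .
\]
On $H=h$ we have $RQe^w=e^{1-h}$, and arc length satisfies $dl/|\nabla H|=RQ\,dt$. The
divergence theorem, applied to $e^wp(R)\,\partial_w$, and the coarea formula give
\begin{equation}
I_p(h)=e^{1-h}\oint_{H=h}p(R)\,H_w\,dt,\qquad
I_p'(h)=e^{1-h}\oint_{H=h}p(R)\,dt .
\label{eq:melnikov}
\end{equation}

\begin{lemma}[Zeros of the Melnikov integral]
\label{lem:zeros}
For every $n\ge1$ and every nonempty open interval $\mathcal J\subset(2,\infty)$, there is a
polynomial $p$ of degree at most $2n$ such that $I_p$ has at least $n$ zeros in $\mathcal J$
with $I_p'<0$.
\end{lemma}

\begin{proof}
Let $m_j(h)=\oint_{H=h}R^j\,dt$. We first show that the $2n$ analytic functions
$m_0,m_2,m_3,\dots,m_{2n}$ are linearly independent.

In the coordinates $(\ln R,\ln Q)$, system \eqref{eq:center} is Hamiltonian. So the period
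$m_0(h)$ is the derivative of the area of $\{H<h\}$ in these coordinates. That set lies in
$[-h,h]^2$. Hence $m_0(h)\le9h$ along some sequence $h\to\infty$.

The maximum of $R$ on $H=h$ is at least $h-1$, its minimum is less than $1$, and
$\dot R\le R$. For large $h$, the orbit therefore spends at least one time unit per period in
$R\ge(h-1)/e$. Thus $m_d(h)\ge((h-1)/e)^d$. For $d\ge2$ it follows that $m_0/m_d\to0$ along
the sequence. By H\"older's inequality, $m_j/m_d\le(m_0/m_d)^{1-j/d}\to0$ for every $j<d$.
This proves the independence.

By \eqref{eq:melnikov} and analyticity, the functions $I_p$ with
$p=1,R^2,R^3,\dots,R^{2n}$ are linearly independent on $\mathcal J$. We finish with a
standard interpolation argument. There are points $h_1<\dots<h_{2n}$ in $\mathcal J$ at which
the evaluation matrix of these functions is invertible. Choose $p$ with
$I_p(h_i)=(-1)^{i+1}$. The integral $I_1$ of the constant polynomial is positive. By Sard's
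theorem applied to $I_p/I_1$, subtracting a suitable small constant from $p$ makes all zeros
of $I_p$ simple and keeps the signs at the $h_i$. Each interval $(h_{2i-1},h_{2i})$ then
contains a zero with $I_p'<0$.
\end{proof}

The averaging theorem for invariant tori in \cite{pereira2023}, used in \cite{novaes2022}
to construct polynomial vector fields with many tori, requires a hyperbolic limit cycle of
the leading averaged field. Here that field has a center. Moreover, to keep the
coefficients of $\varphi$ bounded as $\epsilon\to0$, we must introduce $p$ at a high order in
$\delta$. The volume \eqref{eq:volume} ensures that the lower orders do not destroy the
center.

We use the following invariant curve theorem \cite[Theorem~XII.3.1]{hairer2006}. Consider a
map of $\mathbb R\times[-1,1]$ into itself of the form
\[
(\vartheta,Y)\mapsto\bigl(\vartheta+F_1(\vartheta,Y),\,F_2(\vartheta,Y)\bigr),
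\]
and let $L_{ij}$ be the Lipschitz constant of $F_i$ in its $j$th argument. If
\begin{equation}
L_{11}+L_{22}+2\sqrt{L_{12}L_{21}}<1,
\label{eq:graph}
\end{equation}
then the map has an invariant Lipschitz graph over $\vartheta$ that attracts all orbits at a
uniform exponential rate. Being unique, the graph is periodic when $F_1,F_2$ are periodic
in $\vartheta$.

\begin{theorem}[No bound on the number of attractors]
\label{thm:tori}
Let $n\ge1$ and $C>1$. There are even polynomials $\varphi^\epsilon$ of degree at most $4n$,
converging to $-3u^2$ as $\epsilon\to0$, such that for all small $\epsilon>0$ the cells
\eqref{eq:model} with $\varphi=\varphi^\epsilon$ and $\kappa=\epsilon$ have the following
properties.
\begin{itemize}
\item[(i)] The function $f$ is a polynomial of degree at most $8n$, and there is a
non-degenerate cusped singularity satisfying (C1)--(C6), with $\Omega\to1$ and $\Gamma\to1$.
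\item[(ii)] There are $n$ disjoint, asymptotically stable, invariant Lipschitz two-tori
within $\Oh(\sqrt\epsilon)$ of the cusp.
\item[(iii)] Along every orbit on these tori, the amplitude of the oscillations of
$x_1-x_2$ repeatedly rises and falls by a factor larger than $C$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: Choice of $\varphi^\epsilon$.}
Apply Lemma~\ref{lem:zeros} with $\mathcal J=(C^2+2,\,C^2+3)$ to obtain $p$. The average of
$(\frac43R\cos^2\theta)^j$ over $\theta$ is a positive multiple of $R^j$. So there is a
polynomial $P$ of degree at most $2n$ such that $P(\frac43R\cos^2\theta)$ has average $p(R)$.
Put
\[
\varphi^\epsilon(u)=\epsilon-3u^2+\epsilon\gamma P(u^2/\epsilon),\qquad
\gamma=\delta^m,\qquad m=4n .
\]
All coefficients of the last term are $\Oh(\epsilon)$, and
$\varphi^\epsilon(0)=\epsilon(1+o(1))>0$. Part (i) follows from Lemma~\ref{lem:model}.

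Replacing $(u,w,z,t)$ by $(\delta u,\delta^2w,\delta^2z,\tau/\delta)$ turns \eqref{eq:exact}
into
\begin{equation}
u'=-z+\delta(w+u^2)u,\qquad z'=u,\qquad w'=\delta\bigl(1-w-3u^2+\gamma P(u^2)\bigr).
\label{eq:torus}
\end{equation}

\smallskip
\textbf{Step 2: Interpolation of the return map by a flow.}
For the moment treat $\delta$ and $\gamma$ as independent. Let $\Pi$ be the return map of
\eqref{eq:torus} to $\{z=0,\ u>0\}$, in the coordinates $R=\frac34u^2$ and $w$. On compact
subsets of the quadrant $R,Q>0$, it is smooth in all variables for small $\delta$, and it is
the identity for $\delta=0$. All estimates below hold on such sets, together with any fixed
number of derivatives in $(R,w)$.

For $\gamma=0$ the flow preserves $e^w\,du\,dw\,dz$. So $\Pi$ preserves the flux of this
volume through the section. Since $z'=u$, the flux is a constant multiple of the area form
\[
\mathcal A=e^w\,dR\wedge dw .
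\]

We now use the standard interpolation of a near-identity map by a flow
\cite{benettin1994,hairer2006}. Define vector fields $X_j(\cdot\,;\gamma)$ recursively as
follows. Let $\Phi_j$ be the time-$2\pi\delta$ map of $\sum_{i<j}\delta^iX_i$, with
$\Phi_0=\mathrm{Id}$. Given $\Pi-\Phi_j=\Oh(\delta^{j+1})$, define $X_j$ by
\begin{equation}
\Phi_j^{-1}\circ\Pi=\mathrm{Id}+2\pi\delta^{j+1}X_j+\Oh(\delta^{j+2}).
\label{eq:recursion}
\end{equation}
Then $\Pi-\Phi_{j+1}=\Oh(\delta^{j+2})$, uniformly for $|\gamma|\le1$. The field $X_0$ is the
averaged field, that is, \eqref{eq:center} plus $\gamma\,p(R)\,\partial_w$.

For $\gamma=0$ every $X_j$ preserves $\mathcal A$. Indeed, if $X_0,\dots,X_{j-1}$ do, then so
does the left side of \eqref{eq:recursion}. The terms of order $\delta^{j+1}$ then show that
$X_j$ does too.

Set $N=2m+2$ and $X=\sum_{j<N}\delta^jX_j$. The quadrant is simply connected, so for
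$\gamma=0$ the field $X$ is Hamiltonian with respect to $\mathcal A$. Up to sign, its
Hamiltonian is $e^{1-H}+\Oh(\delta)$. It therefore has a first integral
$H_\delta=H+\Oh(\delta)$ that is smooth in $\delta$.

\smallskip
\textbf{Step 3: Limit cycles of $X$.}
Take a segment transverse to the levels $H=h$, $h\in\mathcal J$, and parametrize it by
$h=H_\delta$. The return map of $X$ to this segment is smooth in $(h,\delta,\gamma)$. It is
the identity for $\gamma=0$. By \eqref{eq:melnikov} it has the form
\[
h\mapsto h+\gamma\bigl(e^{h-1}I_p(h)+\Oh(\delta+|\gamma|)\bigr)\quad\text{in }C^1 .
\]

Now put $\gamma=\delta^m$, and let $h_0$ be one of the $n$ zeros given by
Lemma~\ref{lem:zeros}. Then $X$ has a limit cycle that converges smoothly to $\{H=h_0\}$ as
$\delta\to0$. Its period $T_\delta$ converges to a positive limit. Its Floquet exponent is
$-\Lambda$, where $\Lambda/\delta^m$ also converges to a positive limit.

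Choose tubular coordinates $(\vartheta,y)\in\mathbb R/\mathbb Z\times\mathbb R$ in which the
cycle is $y=0$ and is traversed at constant speed. After multiplying $y$ by the periodic
Floquet factor, $X$ reads
\[
\dot\vartheta=1/T_\delta+\Oh(y),\qquad\dot y=-\Lambda y+\Oh(y^2).
\]
Since the cycles and the fields converge smoothly, these coordinates, their inverses and the
error terms are bounded with all derivatives, uniformly in $\delta$.

\smallskip
\textbf{Step 4: Invariant curves of $\Pi$.}
The map $\Pi$ differs from the time-$2\pi\delta$ map of $X$ by $\Oh(\delta^{2m+3})$. Hence it
has the form
\[
\vartheta\mapsto\vartheta+\frac{2\pi\delta}{T_\delta}+\Oh(\delta y)+\Oh(\delta^{2m+3}),\qquad
y\mapsto e^{-2\pi\delta\Lambda}y+\Oh(\delta y^2)+\Oh(\delta^{2m+3}).
\]
Put $y=\delta^{m+1}Y$ with $|Y|\le1$. Then
\begin{equation}
\vartheta\mapsto\vartheta+\frac{2\pi\delta}{T_\delta}+\Oh(\delta^{m+2}),\qquad
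Y\mapsto(1-\ell)Y+\Oh(\delta^{m+2}),
\label{eq:final}
\end{equation}
where $\ell=1-e^{-2\pi\delta\Lambda}$ and the errors are measured in the $C^1$ norm in
$(\vartheta,Y)$. The number $\ell$ is positive and of exact order $\delta^{m+1}$, so the errors
are $o(\ell)$. Thus the strip $|Y|\le1$ is mapped into itself, and the left side of
\eqref{eq:graph} is $1-\ell+o(\ell)<1$. Consequently $\Pi$ has an attracting invariant closed
curve that converges to $\{H=h_0\}$.

The orbits of \eqref{eq:torus} through this curve form an asymptotically stable torus. The
$n$ zeros give $n$ disjoint tori. They are bounded in the scaled variables, so
Lemma~\ref{lem:model} gives (ii).

By \eqref{eq:final}, every orbit travels around its invariant curve indefinitely, in steps
of size $\Oh(\delta)$. On $\{H=h_0\}$ the ratio of the largest to the smallest value of $R$
exceeds $h_0-1>C^2+1$. The amplitude of $x_1-x_2$ during one turn is
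$2\delta(\sqrt{4R/3}+\Oh(\delta))$, which proves (iii).
\end{proof}

\begin{remark}
The tori have disjoint trapping neighborhoods. For each fixed $\epsilon$, the coexistence of
$n$ attractors therefore survives every sufficiently $C^1$-small perturbation of
\eqref{eq:full}, including perturbations that break the symmetry. The admissible size of the
perturbation depends on $n$ and $\epsilon$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The Hopf statement of \cite{pedersen2026} can be strengthened without any further
non-degeneracy condition. Conditions (C1)--(C4) already limit the number of Hopf cycles to
three, and this number cannot be lowered. In the scaling \eqref{eq:scaled}, all higher-order
terms of $f$ and $g$ disappear as $\epsilon\to0$. The coefficients $\chi-1$ and $\chi/32$ that
remain in \eqref{eq:D0} cannot vanish together.

The statement cannot be strengthened to a finite list of local phase portraits. For every
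$n$, the examples of Theorem~\ref{thm:tori} converge to the same pair of cells,
\[
f=-(1-6u)(v+y+3u^2+uv+2u^3),\qquad g=x,
\]
so the limiting system gives no bound on the number of attractors near its cusp. On the
tori, epochs of smaller and larger oscillations alternate without any global return
mechanism, although all amplitudes tend to zero with $\epsilon$. These examples require fine
tuning. The capture regime of Theorem~\ref{thm:threshold}(i) requires only $\chi>1$ and one
control parameter, and it shows that a cusp with a saddle-focus beside it need not send the
orbits leaving that saddle-focus into large oscillations.

Some questions remain. Theorem~\ref{thm:upper} says nothing about periodic orbits of longer
period. Theorem~\ref{thm:threshold}(ii) shows escape from the scale $\sqrt\epsilon$, and we
have not followed the orbits up to amplitude of order one. Finally, our construction of tori
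relies on the invariant volume at $\chi=2$. We do not know whether the number of tori is
bounded for other values of $\chi$.

\end{document}
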